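\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newtheorem{pb}{Problem}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\square$\\}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{\LARGE Closed form or transcendence: converse Lyapunov functionals with constant weights for reaction-diffusion-ODE systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the converse Lyapunov functional of a reaction-diffusion-ODE system has a closed form. The PDE is scalar with constant coefficients, its input is a Dirichlet value, and its output is the flux at one point. We assume that the ODE is controllable, the coupling is nonzero, and no two eigenvalues sum to zero. The prescribed derivative has constant, nontrivial weights on the ODE state and on the $L^2$ and $H^1$ energies. A dichotomy then holds. If the sensor is collocated with the actuator and the weights satisfy a Popov identity, the functional is elementary. In every other case its cross kernel satisfies no algebraic differential equation, even with meromorphic coefficients, and its double kernel is not semi-separable. Hence the finite-dimensional construction known for time-delay systems has no general counterpart for diffusion. In these other cases, if the PDE state carries a nonzero weight, we also prove that the least order of a linear differential equation generating the kernels with accuracy $\varepsilon$ is comparable to $\log^2(1/\varepsilon)$.
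\end{abstract}

\section{Introduction}
The converse Lyapunov functional of a linear system is the quadratic functional with a prescribed derivative. It gives the quadratic cost of a stable system, and it certifies instability when it fails to be positive~\cite{Datko}. For systems with one delay it can be computed exactly, because its kernels derive from a matrix that solves a linear ordinary differential equation (ODE) of finite dimension~\cite{KP,Kharitonov}. This fact underlies explicit $H_2$ formulas~\cite{Jarlebring} and finite necessary and sufficient stability tests~\cite{Gomez,BGS}.

For a parabolic partial differential equation (PDE) coupled with an ODE, the usual approach is to solve Lyapunov inequalities with Legendre~\cite{Baudouin}, modal~\cite{LP} or semi-separable polynomial~\cite{GP} kernels. Bajodek, Lhachemi and Valmorbida~\cite{BLV} proposed to carry over the converse method. They derived the kernel equations for a reaction-diffusion-ODE loop, put forward a separable solution for a scalar ODE, and left the closed form for larger ODEs as unknown. The Bessel kernels of backstepping~\cite{SK} suggest that special functions might supply it.

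In this paper, we settle that question for every ODE dimension, reaction coefficient and sensor position. The weights are constant, and we assume the nondegeneracy conditions (H1)--(H3) of Section~II. A closed form exists if and only if the sensor is collocated and a Popov identity holds (Theorem~\ref{thm:class}). The functionals obtained in that case are of the classical passivity type~\cite{Popov,Lanzon}. The new fact is that there are no others, even for a very wide notion of closed form. In particular, the scalar formula of~\cite{BLV} cannot be correct. When there is no closed form and the PDE state is weighted, the best finite-dimensional substitute has order comparable to $\log^2(1/\varepsilon)$ (Theorem~\ref{thm:approx}).

The reason is that the Lyapunov equation pairs the frequencies $s$ and $-s$. For a delay, the two associated exponentials are reciprocal. For diffusion they are independent, and they create a two-dimensional array of branch points in the complex space variable. We show that the jumps at these points span an infinite-dimensional space, which no algebraic differential equation allows. Classifications in a similar spirit are known for quadrant walks~\cite{DHRS} and reflected Brownian motion~\cite{BEFHR}, where they rest on difference equations.

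Section~II introduces the system and its functional. Section~III studies the branch points of the kernel. Section~IV gives the classification and the approximation theorem. Section~V revisits the two examples of~\cite{BLV}.

\textit{Notation:} We write $\ii=\sqrt{-1}$ and $\tilde f(s)=f(-s)$. The pairing $\langle f,g\rangle=\int_0^\ell fg$ is bilinear, also for complex functions. A quadratic form and its symmetric bilinear form have the same name, and $\|\mathcal V\|=\sup_{\|X\|=1}|\mathcal V(X)|$.

\section{Problem statement}

\subsection{Reaction-diffusion and ODE interconnected system}
After a change of time scale, the system of~\cite{BLV} reads
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
\dot x&=Ax+B\,\partial_\theta z(t,\theta_o),\\
\partial_tz&=\partial_{\theta\theta}z+\lambda z,\qquad \theta\in(0,\ell),\\
z(t,0)&=Cx(t),\qquad z(t,\ell)=0.
\end{aligned}\right.
\end{equation}
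Here $A\in\mathbb R^{n_x\times n_x}$, $B,C^\top\in\mathbb R^{n_x}$, $\lambda\in\mathbb R$ and $\theta_o\in[0,\ell]$. The sensor is \emph{collocated} if $\theta_o=0$. The state $X=(x,z)$ lies in $\mathcal H=\mathbb R^{n_x}\times L^2(0,\ell)$, and the generator is
\[
\mathcal AX=(Ax+Bz'(\theta_o),\,z''+\lambda z)
\]
on $\mathcal D=\{X: z\in H^2,\ z(0)=Cx,\ z(\ell)=0\}$.

Let $\sigma^2=s-\lambda$ and $\tau^2=-s-\lambda$. Define
\begin{gather*}
G(\theta)=\frac{\sinh\sigma(\ell-\theta)}{\sinh\sigma\ell},\qquad
k(\zeta)=\frac{\cosh(\ell-\theta_o)\zeta}{\sinh\ell\zeta},\\
h=-G'(0)=\sigma\coth\ell\sigma,\qquad H=G'(\theta_o)=-\sigma k(\sigma).
\end{gather*}
Let $\mathcal G=(\sigma^2-\partial_{\theta\theta})^{-1}$, with zero Dirichlet conditions. Then $(\mathcal Gz)'(0)=\langle G,z\rangle$ and $(\mathcal Gz)'(\theta_o)=\langle E,z\rangle$, where
\[
E(\theta)=\begin{cases}H\sinh(\sigma\theta)/\sigma,&\theta<\theta_o,\\ \cosh(\sigma\theta_o)\,G(\theta),&\theta>\theta_o.\end{cases}
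\]
The resolvent $\mathcal R(s)=(s-\mathcal A)^{-1}$ maps $(x_0,z_0)$ to
\begin{equation}\label{eq:res}
\begin{aligned}
x&=(s-A-BHC)^{-1}(x_0+B\langle E,z_0\rangle),\\
z&=G\,Cx+\mathcal Gz_0.
\end{aligned}
\end{equation}
For large $s$ with $|\arg s|\le3\pi/4$, we have $h,H=O(|s|^{1/2})$ and $\|G\|,\|E\|=O(|s|^{-1/4})$. Hence $\|\mathcal R(s)\|=O(1/|s|)$. The resolvent is compact, so only finitely many eigenvalues lie in $\Re s\ge0$.

\subsection{Converse Lyapunov functional}
For a real symmetric matrix $W$ and real scalars $w_0,w_1$, set
\[
\mathcal W(X)=x^\top Wx+w_0\!\int_0^\ell\! z^2+w_1\!\int_0^\ell\!(z'^2-\lambda z^2).
\]
The choice in~\cite{BLV} is $W=I$, $w_0>0$, $w_1=0$. The Lyapunov equation $\dot{\mathcal V}=-\mathcal W$ means
\begin{equation}\label{eq:lyap}
\mathcal V(\mathcal AX,Y)+\mathcal V(X,\mathcal AY)=-\mathcal W(X,Y)
\end{equation}
for all $X,Y\in\mathcal D$. We use three assumptions.
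\begin{itemize}
\item[(H1)] The pair $(A,B)$ is controllable and $C\neq0$.
\item[(H2)] If $s$ is an eigenvalue of $\mathcal A$, then $-s$ is not.
\item[(H3)] Either $(w_0,w_1)\ne(0,0)$, or $W\succeq0$ and $W\ne0$.
\end{itemize}
Condition (H2) holds for every exponentially stable system, and it also allows unstable ones. Introduce the rational functions
\begin{equation}\label{eq:rat}
\begin{aligned}
r&=C(s-A)^{-1}B,\qquad m=\frac{w_0}{2s}+\frac{w_1}{2},\\
\Pi&=B^\top(-s-A^\top)^{-1}W(s-A)^{-1}B,\\
\Xi&=\Pi-m\tilde r-\tilde mr,
\end{aligned}
\end{equation}
and the meromorphic functions
\[
U=\frac1{1-Hr},\qquad M=\Pi+r\tilde r\,(mh+\tilde m\tilde h).
\]
By (H1), $r\not\equiv0$. By (H1) and (H3), $m$ and $\Pi$ are not both identically zero.

Under (H2), no eigenvalue is on the imaginary axis. Let $\Gamma$ consist of that axis, oriented upwards, of small positively oriented circles around the unstable eigenvalues, and of the negatively oriented circles obtained from them by $s\mapsto-s$.

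\begin{lem}\label{lem:exist}
Under (H2), equation~\eqref{eq:lyap} has exactly one bounded symmetric solution. It has the form
\begin{multline}\label{eq:V}
\mathcal V(X)=\tfrac{w_1}2\|z\|^2+x^\top Px+2x^\top\!\int_0^\ell Qz\\
+\int_0^\ell\!\!\int_0^\ell T(\theta_1,\theta_2)z(\theta_1)z(\theta_2)\,\dd\theta_1\dd\theta_2,
\end{multline}
with square integrable kernels. The function $q=B^\top Q$ is
\begin{equation}\label{eq:q}
q=\frac1{2\pi\ii}\int_\Gamma\Big(MU\tilde UE-m\tilde r\tilde UG+\frac{w_0}{2s}\tilde r\tilde U\tilde G\Big)\dd s.
\end{equation}
\end{lem}
The proof, given in Appendix~\ref{app:A}, is Rosenblum's contour argument~\cite{Rosenblum}.

\subsection{Problem statement}
\begin{defn}\label{def:closed}
An analytic function $f$ on an interval has a \emph{closed form} if $F(\theta,f,f',\dots,f^{(n)})=0$ for some $n$ and some nonzero $F$ that is polynomial in its last $n+1$ arguments, with coefficients entire in $\theta$.
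\end{defn}

This class contains all functions meromorphic in $\mathbb C$ and all solutions of finite polynomial systems of ODEs. It is stable under field operations, differentiation and integration. It is also stable under applying algebraic functions, $\exp$, $\log$, and Bessel, hypergeometric or elliptic functions; see~\cite{Rubel} for background. If every entry of $Q$ has a closed form, then so does $q$.

Call \emph{cells} the components of the open square $(0,\ell)^2$ after removal of the diagonal and of the lines $\theta_1=\theta_o$ and $\theta_2=\theta_o$.

\begin{defn}
A functional of the form~\eqref{eq:V} has \emph{order at most} $N$ if there is a nonzero polynomial $\mathsf p$ of degree at most $N$ such that $\mathsf p(\partial_\theta)Q=0$ on $(0,\ell)\setminus\{\theta_o\}$, and $\mathsf p(\partial_{\theta_1})T=\mathsf p(\partial_{\theta_2})T=0$ on every cell.
\end{defn}

\begin{pb}
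Find all systems and weights for which $\mathcal V$ has a closed form. For the others, find the order needed to approximate $\mathcal V$ with a given accuracy.
\end{pb}

We study $q$ on the interval $\mathcal I=(0,\theta_o)$ if $\theta_o>0$, and on $\mathcal I=(0,\ell)$ if $\theta_o=0$.

\section{Spectral analysis}

\subsection{Branch points of the kernel}
Fix a large $R_0$. For $|\sigma|\ge R_0$, regard
\[
s=\sigma^2+\lambda,\qquad \tau=-\ii\sigma\sqrt{1+2\lambda/\sigma^2}
\]
as holomorphic functions of $\sigma$. Note that $\tau+\ii\sigma=O(1/\sigma)$. Let $\mathcal C$ be the path $\sigma=\sqrt{\ii\omega-\lambda}$, $\omega\ge\omega_0$, which is asymptotic to the ray $\arg\sigma=\pi/4$. Choose $\omega_0$ so that $|\sigma|\ge\max(R_0,4)$ and $\Re\sigma,\Re\tau\ge|\sigma|/2$ on $\mathcal C$.

Deform the compact part of $\Gamma$ slightly, so that it avoids the poles of the individual factors in~\eqref{eq:q}. On $\mathcal I$, this part contributes an entire function $q_0$. On the two tails of $\Gamma$, substitute $s\mapsto-s$ in the last term of~\eqref{eq:q}. The tails give conjugate contributions, and $\dd s=2\sigma\,\dd\sigma$. Thus, for $\theta\in\mathcal I$,
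\begin{equation}\label{eq:tail}
q=q_0+2\Re\frac1{2\pi\ii}\int_{\mathcal C}\big(\phi_+e^{\sigma\theta}+\phi_-e^{-\sigma\theta}\big)\dd\sigma,
\end{equation}
where
\begin{equation}\label{eq:phi}
\phi_\pm=MU\tilde UE_\pm-\Big(m\tilde r\tilde U+\frac{w_0}{2s}rU\Big)(\sigma\mp h).
\end{equation}
Here $E_\pm=\pm H$ if $\theta_o>0$, and $E_\pm=\sigma\mp h$ if $\theta_o=0$.

We now make the exponentials independent of $\sigma$. Define $\phi_\pm(\sigma;\zeta,\eta)$ by~\eqref{eq:phi}, using everywhere, including inside $M$, $U$ and $\tilde U$, the values
\begin{equation}\label{eq:free}
\begin{aligned}
h&=\sigma\coth\ell\zeta,&H&=-\sigma k(\zeta),\\
\tilde h&=\tau\coth\ell\eta,&\tilde H&=-\tau k(\eta).
\end{aligned}
\end{equation}
The integrand of~\eqref{eq:tail} corresponds to $(\zeta,\eta)=(\sigma,\tau)$.

Let $\Lambda$ be the discrete set of nonnegative integer combinations of $\theta_o$ and $2\ell-\theta_o$. The functions $\coth\ell\zeta$ and
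\[
k(\zeta)=\frac{e^{-\theta_o\zeta}+e^{-(2\ell-\theta_o)\zeta}}{1-e^{-2\ell\zeta}}
\]
are series in $e^{-u\zeta}$, $u\in\Lambda$, which converge absolutely for $\Re\zeta\ge1$. Since $\sigma r$ and $\tau\tilde r$ are $O(1/\sigma)$, we may expand $U$ and $\tilde U$ in geometric series. For $|\sigma|\ge R_0$ and $\Re\zeta,\Re\eta\ge1$, this gives
\begin{equation}\label{eq:exp}
\begin{gathered}
\phi_\pm(\sigma;\zeta,\eta)=\sum_{u,v\in\Lambda}a^\pm_{uv}(\sigma)\,e^{-u\zeta-v\eta},\\
\sum_{u,v\in\Lambda}|a_{uv}^\pm(\sigma)|\,e^{-u-v}=O(1/|\sigma|).
\end{gathered}
\end{equation}
Each $a^\pm_{uv}$ is a real polynomial in
\begin{equation}\label{eq:gen}
\sigma,\ \tau,\ 1/s,\ r,\ \tilde r,\ \Pi,\ (1+\sigma r)^{-1},\ (1+\tau\tilde r)^{-1}.
\end{equation}
Moreover, $a^+_{uv}=0$ for $u=0$, and every positive element of $\Lambda$ is at least $\sup\mathcal I$.

For $u,v>0$ in $\Lambda$, define the entire functions
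\[
J_{uv}(\theta)=\frac1{2\pi\ii}\oint_{|\sigma|=R_0}a^+_{uv}(\sigma)\,e^{-u\sigma-v\tau+\theta\sigma}\,\dd\sigma.
\]

\begin{lem}\label{lem:branch}
The function $q$ is analytic on $\mathcal I$, and it continues analytically along every path that avoids the points $\pm u\pm\ii v$, $u,v\in\Lambda$. For every finite family of integers $n_{uv}$, $u,v>0$, the function $q+\sum n_{uv}J_{uv}$ is obtained from $q$ by continuation along a loop.
\end{lem}
\begin{proof}
Let $b$ be bounded and holomorphic for $|\sigma|\ge R_0$. The integral $\int_{\mathcal C}b(\sigma)e^{\sigma\mu}\dd\sigma$ converges for $\Re(e^{\ii\pi/4}\mu)<0$. By rotating the unbounded end of $\mathcal C$, it continues along every path in $\mu\ne0$. When $\mu$ makes one positive turn, the contour gains one negative turn. The integral then changes by the entire function $-\oint be^{\sigma\mu}\dd\sigma$.

Insert~\eqref{eq:exp} into~\eqref{eq:tail}. Each term is an integral of this type, with
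\[
b=a^\pm_{uv}e^{-v(\tau+\ii\sigma)},\qquad\mu=\pm\theta-(u-\ii v).
\]
Each nonzero term converges for $\theta\in\mathcal I$. On $\mathcal C$, the terms of~\eqref{eq:exp} with $u+v>N$ sum to $O(e^{-N|\sigma|/4})$. Their contribution is therefore holomorphic in the disc $|\theta|<N/4$.

Write $2\Re f(\theta)$ as $f(\theta)+\overline{f(\bar\theta)}$. In any given disc, $q$ is then a holomorphic function plus finitely many terms, each with one branch point and an entire jump. The coefficient $a^+_{uv}$ produces the points $u\mp\ii v$, and $a^-_{uv}$ produces $-u\pm\ii v$. If $u,v>0$, only one term branches at $u-\ii v$, and its jump is $-J_{uv}$. Take a loop that winds $-n_{uv}$ times around $u-\ii v$ and zero times around the other points.
\end{proof}

\subsection{Transcendence condition}
\begin{lem}\label{lem:span}
If $q$ has a closed form on $\mathcal I$, then the functions $a^+_{uv}$ with $v>0$ span a finite-dimensional space over $\mathbb C$.
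\end{lem}
\begin{proof}
Let $F$ and $n$ be as in Definition~\ref{def:closed}. Suppose that $n+1$ of the jumps, say $J_0,\dots,J_n$, are linearly independent. By Lemma~\ref{lem:branch}, $q+\sum c_jJ_j$ solves $F=0$ for all integers $c_j$. The equation is polynomial in the $c_j$, so it holds for all complex $c_j$.

The Wronskian of the $J_j$ is nonzero on some subinterval. At each point $\theta$ of that subinterval, the derivatives of order $0$ to $n$ of $q+\sum c_jJ_j$ take every value in $\mathbb C^{n+1}$. Thus $F(\theta,\cdot)=0$ there, so $F=0$, a contradiction. Hence the $J_{uv}$ span a space of dimension at most $n$.

\emph{Case $\lambda\ne0$.} We show that the jumps associated with nonzero $a^+_{uv}$ are linearly independent. Suppose that a finite sum $\sum c_{uv}J_{uv}$ vanishes, and let
\[
g(\sigma)=\sum c_{uv}\,a^+_{uv}\,e^{-u\sigma-v\tau}.
\]
Then $\oint g\,\sigma^j\dd\sigma=0$ for all $j\ge0$, so $g$ extends to an entire function.

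Continue the formula for $g$ around one of the two points where $\sigma^2=-2\lambda$. This changes $\tau$ into $-\tau$ and leaves $g$ unchanged. Hence
\[
\sum c_{uv}\,a^+_{uv}\,e^{-u\sigma-v\tau}=\sum c_{uv}\,a^*_{uv}\,e^{-u\sigma+v\tau},
\]
where the $a^*_{uv}$ are meromorphic at infinity by~\eqref{eq:gen}. Up to nonzero factors holomorphic at infinity, the exponentials are $e^{-(u-\ii v)\sigma}$ on the left and $e^{-(u+\ii v)\sigma}$ on the right. Their exponents are all distinct, because $v>0$.

Such exponentials are linearly independent over the functions meromorphic at infinity. Indeed, differentiating a shortest relation would give such a function whose logarithmic derivative is a nonzero constant. Therefore $c_{uv}a^+_{uv}=0$ for each term. It follows that at most $n$ of the $a^+_{uv}$ with $v>0$ are nonzero.

\emph{Case $\lambda=0$.} Now $\tau=-\ii\sigma$. By~\eqref{eq:exp} and~\eqref{eq:gen}, the $a^+_{uv}$ are strictly proper rational functions with poles in one finite set. A pole of order $j$ at $\sigma_*$ contributes to $J_{uv}$ the function $e^{\sigma_*\theta}$ times a polynomial of degree exactly $j-1$. These degrees are bounded, since the jumps span a finite-dimensional space. The pole orders are thus bounded, which proves the claim.
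\end{proof}

\begin{thm}\label{thm:trans}
Assume (H1)--(H3). If $q$ has a closed form on some subinterval of $\mathcal I$, then
\begin{equation}\label{eq:popov}
\theta_o=0\quad\text{and}\quad\Pi\equiv m\tilde r+\tilde mr.
\end{equation}
\end{thm}
\begin{proof}
By analyticity, $q$ has a closed form on all of $\mathcal I$. The terms of~\eqref{eq:exp} with $v>0$ sum to
\[
\psi(\sigma;\zeta,\eta)=\phi_+(\sigma;\zeta,\eta)-\phi_+(\sigma;\zeta,+\infty).
\]
We first show that the poles of $\psi$ in $(\zeta,\eta)$ cannot move with $\sigma$.

The elements of a finite-dimensional function space are determined by their values at finitely many points. By Lemma~\ref{lem:span}, there are therefore points $\sigma_1,\dots,\sigma_p$ and functions $e_1,\dots,e_p$ such that
\[
\psi(\sigma;\zeta,\eta)=\sum_{i=1}^pe_i(\sigma)\,\psi(\sigma_i;\zeta,\eta).
\]
This holds for $\Re\zeta,\Re\eta\ge1$, and hence as an identity of meromorphic functions on $\mathbb C^2$. Consequently there is a closed discrete set $\Sigma\supset\ii\pi\mathbb Z/\ell$, independent of $\sigma$, such that $\psi(\sigma;\cdot,\cdot)$ is holomorphic on $(\mathbb C\setminus\Sigma)^2$.

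Next we locate poles of $U$ and $\tilde U$ that do move. Let $j$ be an integer with $\gamma_j:=\cos(j\pi\theta_o/\ell)\neq0$. For small $\rho$, the function $\sinh\ell\zeta+\rho\cosh(\ell-\theta_o)\zeta$ has a simple zero
\[
\zeta_j(\rho)=(\ii\pi j-\gamma_j\rho)/\ell+O(\rho^2).
\]
This zero is outside $\Sigma$ for small $\rho\ne0$. For large $\sigma$, both $\sigma r$ and $\tau\tilde r$ are small and nonzero. Thus $\psi$ is holomorphic at
\[
(\zeta,\eta)=\big(\zeta_j(\sigma r),\,\zeta_0(\tau\tilde r)\big).
\]

At this point, $U$ has a simple pole in $\zeta$ and $\tilde U$ has a simple pole in $\eta$. The only term of $\psi$ that contains both is $MU\tilde UE_+$. Taking the two residues gives $ME_+=0$. Since $H=1/r$ there, $E_+$ equals $1/r$ or $\sigma+1/r$, and is nonzero. Hence $M=0$, that is,
\begin{equation}\label{eq:M0}
\Pi+r\tilde r\big(m\sigma\coth\ell\zeta_j(\sigma r)+\tilde m\tau\coth\ell\zeta_0(\tau\tilde r)\big)=0
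\end{equation}
for all large $\sigma$.

If $\theta_o=0$, then $\coth\ell\zeta_0(\rho)=-1/\rho$, and~\eqref{eq:M0} with $j=0$ is the identity in~\eqref{eq:popov}.

If $\theta_o>0$, take $j=2$ when $\theta_o=\ell/2$, and $j=1$ otherwise. Then $\gamma_j\notin\{0,1\}$, and
\[
\coth\ell\zeta_j(\rho)-\coth\ell\zeta_0(\rho)\sim(1-1/\gamma_j)/\rho.
\]
Subtracting the identities~\eqref{eq:M0} for $j$ and for $0$ gives $m\equiv0$. Then~\eqref{eq:M0} gives $\Pi\equiv0$, which contradicts (H3).
\end{proof}

\section{Lyapunov analysis}

\subsection{Classification of the closed-form functionals}
\begin{thm}\label{thm:class}
Under (H1)--(H3), the following statements are equivalent.
\begin{itemize}
\item[(i)] The function $q=B^\top Q$ has a closed form on $\mathcal I$.
\item[(ii)] On each cell, $T$ is a finite sum of products $f_j(\theta_1)g_j(\theta_2)$ of square integrable functions.
\item[(iii)] The functional $\mathcal V$ has finite order.
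\item[(iv)] The functional $\mathcal V$ has order at most two.
\item[(v)] Condition~\eqref{eq:popov} holds.
\end{itemize}
\end{thm}
\begin{proof}
The implications (iv)$\Rightarrow$(iii)$\Rightarrow$(ii) are immediate, and (i)$\Rightarrow$(v) is Theorem~\ref{thm:trans}.

\emph{(ii)$\Rightarrow$(i).} Test~\eqref{eq:lyap} with $X=(0,\varphi_1)$ and $Y=(0,\varphi_2)$, where $\varphi_1\otimes\varphi_2$ is smooth and supported in a cell. This gives
\[
(\partial_{\theta_1}^2+\partial_{\theta_2}^2+2\lambda)T=0
\]
on each cell, so $T$ is analytic there.

On a rectangle inside a cell, write $T=\sum f_jg_j$ with the fewest terms. Choose test functions $g_j^*$ dual to the $g_j$. Then
\[
f_j''=-\int T(\cdot,\theta_2)\big((g_j^*)''+2\lambda g_j^*\big)\dd\theta_2
\]
belongs to the span of the $f_i$. Hence the $f_j$ are exponential polynomials, and so are the $g_j$. By analyticity, $T$ is an exponential polynomial on the whole cell.

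Now take $\varphi_2\in C_c^\infty(\mathcal I)$. Take $\varphi_1$ smooth, supported near $\theta_o$ and away from the support of $\varphi_2$, with $\varphi_1(\theta_o)=0$ and $\varphi_1'(\theta_o)=1$. Integration by parts in~\eqref{eq:lyap} gives
\[
q(\theta)=T(\theta_o^+,\theta)-T(\theta_o^-,\theta),\qquad\theta\in\mathcal I,
\]
where $T$ is extended by zero outside the square. Thus $q$ is an exponential polynomial on $\mathcal I$.

\emph{(v)$\Rightarrow$(iv).} Consider the auxiliary system and quadratic form
\begin{gather*}
\dot{\hat x}=x:=A\hat x+B\hat y,\qquad \dot{\hat y}=y,\\
S=-x^\top Wx+(w_0\hat y+w_1y)\,Cx.
\end{gather*}
We find a quadratic form $\Theta(\hat x,\hat y)$ with $\dot\Theta=S$, by the division argument of~\cite{WT}.

Let $\chi=\det(s-A)$ and $\alpha=\mathrm{adj}(s-A)B$. Put $\hat x=\alpha(\partial_t)f$ and $\hat y=\chi(\partial_t)f$. By controllability, $(f,\dots,f^{(n_x)})\mapsto(\hat x,\hat y)$ is a bijection. The form $S$ is represented by a symmetric polynomial $\Phi(s,s')$ of degree at most $n_x+1$ in each variable, and
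\[
\Phi(s,-s)=s^2\chi\tilde\chi\,\Xi=0.
\]
The polynomial $\Phi/(s+s')$ then represents the required $\Theta$.

By (H2), $\mathcal A$ is invertible. Set $(\hat x,\hat z)=\mathcal A^{-1}(x,z)$ and $\hat y=\hat z'(0)$, and define the bounded form
\begin{equation}\label{eq:explicit}
\mathcal V_*=\Theta(\hat x,\hat y)+\frac{w_0}2\int_0^\ell(\hat z'^2-\lambda\hat z^2)+\frac{w_1}2\int_0^\ell z^2.
\end{equation}
Along~\eqref{eq:sys}, we have $\dot{\hat x}=x$, $\partial_t\hat z=z$ and $y=z'(0)$. The derivatives of the three terms are
\[
S,\quad-w_0\big(\hat yCx+\|z\|^2\big),\quad-w_1\Big(yCx+\int_0^\ell(z'^2-\lambda z^2)\Big).
\]
They sum to $-\mathcal W$, so $\mathcal V=\mathcal V_*$ by uniqueness.

It remains to read off the kernels. Let $g''+\lambda g=0$, $g(0)=0$ and $g'(0)=1$. Then
\[
\hat z(\theta)=g'(\theta)C\hat x+g(\theta)\hat y+\int_0^\theta g(\theta-\vartheta)z(\vartheta)\,\dd\vartheta.
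\]
The equations $A\hat x+B\hat y=x$ and $\hat z(\ell)=0$ give $(\hat x,\hat y)$ as a linear function of $x$ and $\langle g(\ell-\cdot),z\rangle$. Finally,
\[
\int_0^\ell(\hat z'^2-\lambda\hat z^2)=-\hat yC\hat x-\langle\hat z,z\rangle.
\]
So $\partial^2+\lambda$ annihilates all the kernels of~\eqref{eq:explicit} on each cell.
\end{proof}

\begin{cor}\label{cor:popov}
Assume (H1) and (H2), and fix $(w_0,w_1)\neq(0,0)$. There is a matrix $W\succeq0$ for which $q$ has a closed form on $\mathcal I$ if and only if $\theta_o=0$ and
\begin{equation}\label{eq:ineq}
w_1\Re r(\ii\omega)-\frac{w_0}{\omega}\Im r(\ii\omega)\ge0
\end{equation}
for all $\omega>0$ such that $\ii\omega$ is not a pole of $r$.
\end{cor}
\begin{proof}
The left side of~\eqref{eq:ineq} is the value of $m\tilde r+\tilde mr$ at $\ii\omega$. If $W\succeq0$, then $\Pi(\ii\omega)\ge0$, which gives necessity.

Conversely, $\chi\tilde\chi(m\tilde r+\tilde mr)$ is an even polynomial of degree at most $2n_x-2$. Under~\eqref{eq:ineq} it is nonnegative on the imaginary axis. It therefore equals $\mathsf f\tilde{\mathsf f}$ for a real polynomial $\mathsf f$ of degree less than $n_x$. By controllability, $\mathsf f=D\alpha$ for some row $D$. The weight $W=D^\top D$ satisfies~\eqref{eq:popov}.
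\end{proof}

\begin{rem}
Inequality~\eqref{eq:ineq} is of Popov type~\cite{Popov}. For $w_1>0=w_0$, it is the frequency inequality of positive real systems. For $w_0>0=w_1$, it is that of negative imaginary systems~\cite{Lanzon}.
\end{rem}

\subsection{Optimal approximate functionals}
Let $N(\varepsilon)$ be the least order of a functional $\mathcal V'$ of the form~\eqref{eq:V} such that $\|\mathcal V-\mathcal V'\|\le\varepsilon$. We first describe $q$ near the sensor.

\begin{lem}\label{lem:local}
Assume (H1), (H2) and $(w_0,w_1)\ne(0,0)$, and suppose that~\eqref{eq:popov} fails. For $\theta\in\mathcal I$ near $\theta_o$, put $d=|\theta-\theta_o|$. Then
\begin{equation}\label{eq:local}
q(\theta)=g_0(d)+\int_{R_1}^\infty\beta(\sigma)e^{-\sigma d}\,\dd\sigma.
\end{equation}
Here $R_1>0$, the function $g_0$ is holomorphic near $0$, and $\beta$ is real with constant sign. Moreover $\beta(\sigma)\sim\beta_0\sigma^{-\kappa}$ for some $\beta_0\ne0$ and some integer $\kappa\ge1$.
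\end{lem}
\begin{proof}
In the proof of Lemma~\ref{lem:branch}, only one coefficient $a$ produces a branch point at $\theta_o$. If $\theta_o>0$, it is
\[
a^+_{\theta_o0}=-c_o\sigma\big(\Pi+r\tilde r(m\sigma+\tilde m\tau)\big),
\]
where $c_o=2$ if $\theta_o=\ell$ and $c_o=1$ otherwise. If $\theta_o=0$, it is
\[
a^-_{00}=\frac{2\sigma}{1+\sigma r}\Big(\frac{\Xi}{1+\tau\tilde r}+\tilde mr-\frac{w_0}{2s}r\Big).
\]
Rotate the contour of this term to the positive real axis. Up to an entire function, its contribution to~\eqref{eq:tail} is the integral in~\eqref{eq:local}, with $\beta=\pi^{-1}\Im a$.

For large real $\sigma$, the number $s$ is real and $\tau$ is purely imaginary. So $\beta\not\equiv0$, because $\tilde m\not\equiv0$ in the first case and $\Xi\not\equiv0$ in the second. The function $\beta$ is holomorphic at infinity and vanishes there. Taking $R_1$ large completes the proof.
\end{proof}

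\begin{thm}\label{thm:approx}
Assume (H1), (H2) and $(w_0,w_1)\ne(0,0)$, and suppose that~\eqref{eq:popov} fails. There are $c_1,c_2>0$, depending on the system and the weights, such that for all small $\varepsilon$,
\[
c_1\log^2(1/\varepsilon)\le N(\varepsilon)\le c_2\log^2(1/\varepsilon).
\]
\end{thm}
\begin{proof}
\emph{Upper bound.} We apply the trapezoidal rule to the contour formula~\eqref{eq:contour} of Appendix~\ref{app:A}. Quadratures of this kind are standard for Lyapunov equations~\cite{GK}.

On the imaginary axis, put $s=\ii\sinh t$. The integrand is then holomorphic in a strip around the real $t$-axis, with norm $O(e^{-|t|/4})$. The rule with step $1/L$ on $|t|\le L$ has $O(L^2)$ nodes and error $O(e^{-cL})$ for some $c>0$~\cite{Stenger}. On each circle of $\Gamma$, $L$ nodes give an error of the same type. Shift the nodes to avoid $0$ and the poles of $\mathcal G$ and $\tilde{\mathcal G}$.

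By~\eqref{eq:res} and~\eqref{eq:ids}, the kernels produced by a node $s$ are annihilated piecewise by $(\partial^2+\lambda)^2-s^2$. The real symmetric part of the quadrature therefore has order $O(L^2)$. Take $L$ proportional to $\log(1/\varepsilon)$.

\emph{Lower bound.} Let $\mathcal V'$ have order $N$ and error at most $\varepsilon$, and let $Q_*$ be its cross kernel. Then $\|q-B^\top Q_*\|_{L^2}\le|B|\varepsilon$.

Fix $d_0>0$ such that $2d_0<\sup\mathcal I$ and $g_0$ is holomorphic near $|d|\le4d_0$. Replace $g_0$ by its Taylor polynomial of degree less than $N_0=\lceil\log_2(1/\varepsilon)\rceil$. Let
\[
K(d)=\int_{R_1}^\infty|\beta(\sigma)|e^{-\sigma d}\,\dd\sigma.
\]
We obtain a function $g$ that solves a constant-coefficient linear ODE of order $N+N_0$ and satisfies $\|K-g\|_{L^2(0,2d_0)}=O(\varepsilon)$.

Following Newman~\cite{Newman}, use the geometric nodes $d_j=d_0e^{-j/L}$, $1\le j\le L^2$, and set $\delta=d_0e^{-L}$. To a function $f$, associate the $L^2\times L^2$ matrix
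\[
[f]_{ij}=\frac1\delta\int_\delta^{2\delta}f(d_i+d_j-t)\,\dd t.
\]
The translates of $g$ span a space of dimension at most $N+N_0$, so $[g]$ has at most that rank. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:err}
\|[K]-[g]\|=O(L^2e^{L/2}\varepsilon).
\end{equation}

We have $\delta^{-1}\int_\delta^{2\delta}e^{\sigma t}\dd t\ge(\delta\sigma)^\kappa/\kappa!$, and $|\beta|\sigma^\kappa$ is bounded below. Hence, for some $c>0$,
\[
[K]\succeq c\,\delta^\kappa\left[\frac{e^{-R_1(d_i+d_j)}}{d_i+d_j}\right]_{ij}.
\]
The $i$-th diagonal entry of the inverse of the Cauchy matrix $[1/(d_i+d_j)]$ is
\[
2d_i\prod_{j\ne i}\Big(\frac{d_i+d_j}{d_i-d_j}\Big)^2\le2d_0\prod_{j\ge1}\coth^4\frac j{2L}\le2d_0e^{\pi^2L}.
\]
Here we used $\int_0^\infty\log\coth t\,\dd t=\pi^2/8$. Bounding the norm of the inverse by its trace, we find that the least eigenvalue of $[K]$ is at least $e^{-c_3L}$ for some $c_3$.

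Take $L=\lfloor c_4\log(1/\varepsilon)\rfloor$ with $c_4>0$ small. By~\eqref{eq:err}, $[g]$ is then invertible for small $\varepsilon$. Thus $N\ge L^2-N_0$.
\end{proof}

\begin{rem}
By~\eqref{eq:local}, the derivative $q^{(\kappa-1)}$ is unbounded near the sensor. By Markov's inequality, polynomial approximations of $q$ on $\mathcal I$ therefore cannot converge faster than every power of the degree. Under the assumptions of Theorem~\ref{thm:approx}, the fast Legendre convergence used for delay systems~\cite{BGS} is thus lost, whereas exponential kernels attain the optimal order.
\end{rem}

\section{Examples}
In this section, (H2) is assumed throughout.

\subsection{A scalar example}
\begin{exmp}
Let $A=a$, $B=b\ne0$, $C=1$ and $\theta_o=\ell$, with $W=1$, $w_0>0$ and $w_1=0$.
\end{exmp}
By Theorem~\ref{thm:class}, the kernel $Q$ has no closed form and $T$ is not semi-separable. The proof of Lemma~\ref{lem:local} gives $\kappa=4$, so $Q$ contains a nonzero multiple of $(\ell-\theta)^3\log(\ell-\theta)$.

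This contradicts the expression in~\cite[Section~V-A]{BLV}, whose failure can also be seen directly. That expression is $T=f(\theta_1)g(\theta_2)$ for $\theta_2\le\theta_1$, with $g''+\lambda g=0$ and $g(0)=0$. The boundary relation $bQ=-T(\ell,\cdot)$ makes $Q$ proportional to $g$. The kernel equation
\[
Q''+(a+\lambda)Q+\partial_{\theta_1}T(0,\cdot)=0
\]
then becomes $aQ+g'(0)f=0$, so $f$ is proportional to $g$ as well. The gradient of $T$ then has no jump on the diagonal, which forces $w_0=0$.

If the sensor is moved to $\theta_o=0$, the weights satisfying (H3) that give a closed form are exactly those with $bW=w_0-aw_1$.

\subsection{Multivariable ODE example}
\begin{exmp}
Let $A=\left[\begin{smallmatrix}0&1\\-4&-4\end{smallmatrix}\right]$, $B=\left[\begin{smallmatrix}0\\\ell\end{smallmatrix}\right]$, $C=\left[\begin{smallmatrix}1&0\end{smallmatrix}\right]$ and $\ell/2<\theta_o<\ell$.
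\end{exmp}
This is the example whose functional was left open in~\cite[Section~V-B]{BLV}. By Theorem~\ref{thm:class}, it has no closed form for any weight satisfying (H3).

Here $r=\ell/(s+2)^2$, and
\[
\Xi=\frac{\ell^2(W_{11}-W_{22}s^2)-\ell\big(4w_0+w_1(s^2+4)\big)}{(4-s^2)^2}.
\]
With a collocated sensor, a closed form exists exactly when $\ell W_{11}=4(w_0+w_1)$ and $\ell W_{22}=-w_1$. The choice $W=I$, $w_1=0$ thus gives no closed form at any sensor position.

\section{Conclusions}
Under (H1)--(H3), the converse Lyapunov functional of system~\eqref{eq:sys} with constant weights is either the elementary functional~\eqref{eq:explicit}, or it has a kernel that satisfies no algebraic differential equation. The first case requires a collocated sensor and is recognized by one rational identity. In the second case, if the PDE state is weighted, an order comparable to $\log^2(1/\varepsilon)$ is necessary and sufficient for accuracy $\varepsilon$.

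These results concern the Lyapunov equation and the dependence of its kernels on space. They do not exclude closed-form solutions of Lyapunov inequalities. Space-dependent weights, and the dependence of $P$ on the system parameters, remain to be studied.

\appendices
\section{Proof of Lemma~\ref{lem:exist}}\label{app:A}
Let
\[
\mathcal W_1(X)=x^\top Wx+w_0\|z\|^2-w_1\,Cx\,z'(0).
\]
By integration by parts, $\mathcal V$ solves~\eqref{eq:lyap} if and only if $\mathcal V_1=\mathcal V-\frac{w_1}2\|z\|^2$ solves it with the weight $\mathcal W_1$. Define
\begin{equation}\label{eq:contour}
\mathcal V_1(X,Y)=\frac1{2\pi\ii}\int_\Gamma\mathcal W_1\big(\mathcal R(-s)X,\mathcal R(s)Y\big)\dd s.
\end{equation}

\emph{Convergence.} In~\eqref{eq:res}, the functional $z'(0)=-hCx+\langle G,z_0\rangle$ has norm $O(|s|^{-1/4})$. The operator $\mathcal G$ has Hilbert--Schmidt norm $O(|s|^{-3/4})$. So, for large $s$ with $\pi/4\le|\arg s|\le3\pi/4$, the integrand has Hilbert--Schmidt norm $O(|s|^{-5/4})$. The integral therefore converges and has square integrable kernels. It is real and symmetric by the symmetries of $\Gamma$.

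\emph{Existence.} For $X\in\mathcal D$, we have $s\mathcal R(s)X\to X$ in graph norm, uniformly as $s\to\infty$ in $\Re s\ge0$. Closing $\Gamma$ to the right, and using its symmetry, gives the principal values
\begin{equation}\label{eq:half}
\frac1{2\pi\ii}\int_\Gamma\mathcal R(\pm s)X\,\dd s=\frac X2.
\end{equation}
Since $\mathcal R(\pm s)\mathcal AX=\pm s\mathcal R(\pm s)X-X$, the left side of~\eqref{eq:lyap} for $\mathcal V_1$ is
\[
-\frac1{2\pi\ii}\int_\Gamma\big(\mathcal W_1(X,\mathcal R(s)Y)+\mathcal W_1(\mathcal R(-s)X,Y)\big)\dd s.
\]
By~\eqref{eq:half}, this equals $-\mathcal W_1(X,Y)$.

\emph{Uniqueness.} A bounded solution $\mathcal V_0$ with zero weight satisfies
\[
\mathcal V_0(\mathcal R(-s)X,Y)+\mathcal V_0(X,\mathcal R(s)Y)=0.
\]
Integrating over $\Gamma$ and using~\eqref{eq:half} gives $\mathcal V_0=0$ on the dense set $\mathcal D$.

\emph{Formula for $q$.} Green's formula and the resolvent identity give
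\begin{equation}\label{eq:ids}
\langle G,\tilde G\rangle=\frac{h-\tilde h}{2s},\quad\mathcal G\tilde G=\frac{\tilde G-G}{2s},\quad\mathcal G\tilde{\mathcal G}=\frac{\tilde{\mathcal G}-\mathcal G}{2s}.
\end{equation}
By~\eqref{eq:res},
\begin{align*}
\mathcal R(-s)(B,0)&=\tilde U\,\big((-s-A)^{-1}B,\ \tilde r\tilde G\big),\\
\mathcal R(s)(0,z)&=U\langle E,z\rangle\big((s-A)^{-1}B,\ rG\big)+(0,\mathcal Gz).
\end{align*}
Insert these two vectors into~\eqref{eq:contour}. The integrand is the pairing of $z$ with
\begin{multline*}
U\tilde U\Big(\Pi+w_0r\tilde r\,\frac{h-\tilde h}{2s}+w_1r\tilde r\,\frac{h+\tilde h}2\Big)E\\
+\tilde r\tilde U\Big(w_0\frac{\tilde G-G}{2s}-\frac{w_1}2G\Big),
\end{multline*}
which is the integrand of~\eqref{eq:q}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{BLV} M. Bajodek, H. Lhachemi, and G. Valmorbida. Instability conditions for reaction-diffusion-ODE systems. arXiv:2303.04446, 2023.
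\bibitem{BGS} M. Bajodek, F. Gouaisbaut, and A. Seuret. Necessary and sufficient stability condition for time-delay systems arising from Legendre approximation. arXiv:2205.03102, 2022.
\bibitem{Baudouin} L. Baudouin, A. Seuret, and F. Gouaisbaut. Stability analysis of a system coupled to a heat equation. \emph{Automatica}, 99, 2019.
\bibitem{BEFHR} M. Bousquet-M\'elou, A. Elvey Price, S. Franceschi, C. Hardouin, and K. Raschel. On the stationary distribution of reflected Brownian motion in a wedge: differential properties. arXiv:2101.01562, 2021.
\bibitem{Datko} R. Datko. Extending a theorem of A. M. Liapunov to Hilbert space. \emph{J. Math. Anal. Appl.}, 32, 1970.
\bibitem{DHRS} T. Dreyfus, C. Hardouin, J. Roques, and M. F. Singer. On the nature of the generating series of walks in the quarter plane. \emph{Invent. Math.}, 213, 2018.
\bibitem{GP} A. Gahlawat and M. M. Peet. A convex sum-of-squares approach to analysis, state feedback and output feedback control of parabolic PDEs. arXiv:1507.05888, 2015.
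\bibitem{Gomez} M. A. Gomez, A. V. Egorov, and S. Mondi\'e. Lyapunov matrix based necessary and sufficient stability condition by finite number of mathematical operations for retarded type systems. \emph{Automatica}, 108, 2019.
\bibitem{GK} L. Grubi\v{s}i\'c and D. Kressner. On the eigenvalue decay of solutions to operator Lyapunov equations. \emph{Systems Control Lett.}, 73, 2014.
\bibitem{Jarlebring} E. Jarlebring, J. Vanbiervliet, and W. Michiels. Characterizing and computing the $H_2$ norm of time-delay systems by solving the delay Lyapunov equation. \emph{IEEE Trans. Automat. Control}, 56, 2011.
\bibitem{Kharitonov} V. L. Kharitonov. \emph{Time-Delay Systems: Lyapunov Functionals and Matrices}. Birkh\"auser, 2013.
\bibitem{KP} V. L. Kharitonov and E. Plischke. Lyapunov matrices for time-delay systems. \emph{Systems Control Lett.}, 55, 2006.
\bibitem{Lanzon} A. Lanzon and I. R. Petersen. Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. \emph{IEEE Trans. Automat. Control}, 53, 2008.
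\bibitem{LP} H. Lhachemi and C. Prieur. Stability analysis of reaction-diffusion PDEs coupled at the boundaries with an ODE. arXiv:2103.04775, 2021.
\bibitem{Newman} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\bibitem{Popov} V. M. Popov. \emph{Hyperstability of Control Systems}. Springer, 1973.
\bibitem{Rosenblum} M. Rosenblum. On the operator equation $BX-XA=Q$. \emph{Duke Math. J.}, 23, 1956.
\bibitem{Rubel} L. A. Rubel. A survey of transcendentally transcendental functions. \emph{Amer. Math. Monthly}, 96, 1989.
\bibitem{SK} A. Smyshlyaev and M. Krstic. Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations. \emph{IEEE Trans. Automat. Control}, 49, 2004.
\bibitem{Stenger} F. Stenger. \emph{Numerical Methods Based on Sinc and Analytic Functions}. Springer, 1993.
\bibitem{WT} J. C. Willems and H. L. Trentelman. On quadratic differential forms. \emph{SIAM J. Control Optim.}, 36, 1998.
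\end{thebibliography}
\end{document}
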